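# The exact radius of consistent estimation in errors-in-variables regression with $\psi$-mixing errors and stationary ergodic designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simple linear errors-in-variables model with identically distributed $\psi$-mixing errors of mean zero and finite variance, whose law and mixing rate are unknown. The least-squares slope is in general consistent only if the empirical variance of the design tends to infinity. We determine when some other estimator is consistent near the paths of a stationary ergodic sequence $\{X_k\}$ with finite variance. Let $R^2$ be the sum of the variances of the conditional mean and the conditional standard deviation of $X_0$ given the Pinsker $\sigma$-field. One estimator of the slope and the intercept, which uses no side information, is strongly consistent for every design at asymptotic root-mean-square distance less than $R$ from a typical path. On a neighbourhood of the typical paths with any larger radius, no estimator of the slope is even weakly consistent. For arbitrary classes of designs that are bounded in mean square and may depend on the errors, we show that the critical radius for uniform consistency is the best covariance guaranteed by subexponentially many fixed instruments.

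**Keywords** Errors-in-variables regression model · Strong consistency · $\psi$-Mixing · Weighted sum · Instrumental variable · Pinsker $\sigma$-field

**Mathematics Subject Classification** 62J05 · 60F15 · 37A35

## 1 Introduction

Let $(\xi_k,\eta_k)$, $k\ge1$, be observations from the simple linear errors-in-variables (EV) model
$$\eta_k=\theta+\beta x_k+\varepsilon_k,\qquad \xi_k=x_k+\delta_k. \tag{1.1}$$
The parameters $\theta,\beta$ are unknown, and so is the sequence of constants $x=\{x_k,k\ge1\}$, which is called the design.

Much of the limit theory for (1.1) concerns the least-squares (LS) estimator. Put $s_n=\sum_{k=1}^n(x_k-\bar x_n)^2$. For independent and identically distributed (i.i.d.) errors, Liu and Chen (2005) showed that the consistency of the LS slope is governed by the condition $s_n/n\to\infty$. Hu et al. (2017) used strong laws for weighted sums to carry this over to the following kind of dependence, which goes back to Blum et al. (1963).

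**Definition 1.1** A sequence $\{Y_n,n\ge1\}$ of random vectors is $\psi$-mixing if there are numbers $\psi(n)\to0$ such that
$$|P(A\cap B)-P(A)P(B)|\le\psi(n)P(A)P(B)$$
for all large $n$, all $m\ge1$, $A\in\sigma(Y_k:k\le m)$ and $B\in\sigma(Y_k:k\ge m+n)$.

We work under their assumption on the errors, allowing zero variances.

**(E)** $\{(\varepsilon_n,\delta_n),n\ge1\}$ is identically distributed and $\psi$-mixing, with $E\varepsilon_1=E\delta_1=0$ and $E\varepsilon_1^2+E\delta_1^2<\infty$.

No stationarity or mixing rate is assumed, and $\varepsilon_n$ and $\delta_n$ may be dependent. Hu et al. (2017) proved that $s_n/n\to\infty$ is sufficient for the strong consistency of the LS slope, and necessary if $E(\varepsilon_1\delta_1)\ne\beta E\delta_1^2$. This condition excludes all bounded designs, and almost all paths of a stationary sequence with finite variance. It is natural to ask whether the obstacle lies in the estimator or in the model.

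The classical alternatives use information that (E) does not supply. Total least squares needs the error covariance up to a factor; see Pešta (2011) for mixing errors. The method of Wald (1940) needs a given grouping that separates the $x_k$ and is independent of the errors, and grouping by the observed $\xi_k$ generally fails (Neyman and Scott 1951). Identification by non-normality (Reiersøl 1950) needs normal or mutually independent errors. Lagged instruments (Reiersøl 1941; Komunjer and Ng 2014) need restrictions on the serial dependence of the errors. Identification through heteroskedasticity (Rigobon 2003) starts from a specification of variance regimes.

We ask which designs allow consistent estimation under (E) alone. Since true regressors rarely follow a model exactly, we require the estimator to tolerate perturbations of the design. Write
$$\langle y,z\rangle_n=n^{-1}\sum_{k=1}^ny_kz_k,\qquad |y|_n=\langle y,y\rangle_n^{1/2},\qquad d(y,z)=\limsup_{n\to\infty}|y-z|_n .$$

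**Definition 1.2** A set $D$ of designs is *estimable* if some estimator converges a.s. to $\beta$ for all $x\in D$, all $\theta,\beta$ and all errors satisfying (E). The $r$-neighbourhood of $D$ is $D^r=\{x:d(x,z)<r\text{ for some }z\in D\}$.

Our estimator compares all groupings of the observations and charges each for its complexity. Let $P_1,P_2,\dots$ list the laws of the binary Markov chains of finite order that have rational transition probabilities in $(0,1)$ and start from a past of zeros. For $a\in\{0,1\}^n$, set
$$K(a)=2\log(n+1)+\min_{j\ge1}\{j-\log P_j(a)\},\qquad \Delta_n(a,t,y)=n^{-1}\sum_{k=1}^n(a_k-\bar a_n)e^{ity_k}.$$
Here $K$ is a universal code length in the sense of Ryabko (1984), and $\Delta_n$ compares the empirical characteristic functions of the two groups defined by $a$. Let $t_1,t_2,\dots$ list the positive rationals, and put
$$N_n(y)=\max_{m\le n}\left\{|y|_m+m^{1/4}|\bar y_m|+\max_{a\in\{0,1\}^m,\ j\le m}\Big(\frac{m}{K(a)+j}\Big)^{1/3}|\Delta_m(a,t_j,y)|\right\}. \tag{1.2}$$
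Define $(\tilde\theta_n,\tilde\beta_n)$ as the lexicographically smallest minimizer of the continuous and coercive function
$$(u,b)\mapsto|u|+|b|+N_n(\eta-u-b\xi). \tag{1.3}$$

There are two main results. The first gives conditions on a single design.

**Theorem 1.1** *Assume (1.1) and (E). Suppose that one of the following holds:*

(a) $\limsup_{n\to\infty}|x|_n=\infty$;

(b) *for arbitrarily small $t>0$ there are words $a^{(n)}\in\{0,1\}^n$, $n\ge1$, such that $K(a^{(n)})=o(n)$ and $\limsup_{n\to\infty}|\Delta_n(a^{(n)},t,x)|>0$.*

*Then $\tilde\theta_n\to\theta$ a.s. and $\tilde\beta_n\to\beta$ a.s.*

Condition (a) follows from $s_n/n\to\infty$. In contrast to the LS result of Hu et al. (2017), the intercept needs no further condition. The groupings in (b) need not be known.

The second result shows that this estimator is optimal around stationary designs. Let $T$ be an invertible ergodic measure-preserving transformation of a standard probability space. Let $X_k=X_0\circ T^k$ with $EX_0^2<\infty$, and write $X=\{X_k,k\ge1\}$. Every stationary ergodic sequence with finite variance can be represented in this way.

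The *Pinsker $\sigma$-field* $\Pi$ consists of the events $A$ for which the process $\{I(A)\circ T^k\}$ has entropy zero. It is the largest invariant $\sigma$-field on which $T$ has entropy zero, and it contains the tail $\sigma$-field of every finite-valued process $\{Z_0\circ T^k\}$. We refer to Walters (1982) and Glasner (2003) for these and other standard facts on entropy. Define $R\ge0$ by
$$R^2=\operatorname{Var}\big(E(X_0\mid\Pi)\big)+\operatorname{Var}\Big(\sqrt{\operatorname{Var}(X_0\mid\Pi)}\Big). \tag{1.4}$$

**Theorem 1.2** *Let $X$ and $R$ be as above.*

(i) *There is a Borel set $D$ with $P(X\in D)=1$ such that, under (E), $(\tilde\theta_n,\tilde\beta_n)\to(\theta,\beta)$ a.s. for every design in $D^R$.*

(ii) *Let $r>R$, and let $D$ be any Borel set with $P(X\in D)>0$. No estimator converges in probability to $\beta$ for all designs in $D^r$, all $\theta,\beta$ and all errors satisfying (E). This remains true if $\beta\in\{0,1\}$ and the errors are finitely dependent with positive variances.*

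*Consequently, for $r>0$, some Borel set of paths of probability one has an estimable $r$-neighbourhood if and only if $r\le R$.*

Thus, around a stationary ergodic design, the slope can be estimated stably exactly when the regressor has a nonconstant zero-entropy component in its mean or in its variance. The ideas of Wald and Rigobon, with the groups selected from the data, exhaust the possibilities.

The separation of zero-entropy structure from noise originates with Furstenberg (1967); see also Kamae (1973). Lev et al. (2015) studied the detection and recovery of signals in Gaussian white noise. McGoff and Nobel (2020) fitted a given zero-entropy family of models to a signal observed with i.i.d. noise. In Theorem 1.2 no family is given, the design may have positive entropy, and the noise is dependent with unknown law. Part (ii) uses the weak Pinsker theorem of Austin (2018).

Section 2 contains the lemmas and the proofs. Section 3 gives examples, and a counterpart of Theorem 1.2 for arbitrary bounded classes of designs that may depend on the errors.

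In what follows, $C$ denotes a positive constant that may change from line to line, $I(A)$ is the indicator of $A$, $\#W$ is the cardinality of $W$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. A constant added to a sequence is added to each term.

## 2 Lemmas and proofs

Theorem 1.1 rests on an exponential inequality that needs no mixing rate. Its proof adapts to cumulant generating functions the doubling argument that Ibragimov (1975) used for variances.

**Lemma 2.1** *Let $\{Y_k\}$ be $\psi$-mixing with $EY_k=0$. Let $0<h\le1$, and suppose that $|Y_k|\le h^{-1/2}$ and $EY_k^2\le1$ for $k\le n$. Then, with $C$ depending only on $\psi(\cdot)$,*
$$P\{|\bar Y_n|>Ch^{1/3}\}\le2e^{-nh}.$$

*Proof* Put $q=2^{1/6}-1$ and fix $m$ with $\psi(m)\le q$. For a bounded centred variable $U$, write $v(U)=\log Ee^U$ and $f_U=e^{U-v(U)}-1$. The relative entropy of $P$ with respect to $(1+f_U)P$ equals $v(U)$. So Pinsker's inequality gives $(E|f_U|)^2\le\min\{4,2v(U)\}$.

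Let $U$ and $V$ be bounded and centred, and let them depend on a past and a future separated by a lag of at least $m$. The covariance inequality for $\psi$-mixing (see Lin and Lu 1997) gives $Ef_Uf_V\le qE|f_U|E|f_V|$. Since $v(U+V)=v(U)+v(V)+\log(1+Ef_Uf_V)$, we get
$$v(U+V)\le v(U)+v(V)+q\min\{4,\ v(U)+v(V)\}. \tag{2.1}$$

Set $Z_k=mh^{1/2}Y_k$. Then $|Z_k|\le m$, and so $v(Z_k)\le e^mEZ_k^2\le Ch$. Consider one residue class modulo $m$ in $\{1,\dots,n\}$, with $N$ elements. By (2.1) and induction on $j$, a sum of $\ell\le2^j$ consecutive $Z_k$ from this class has $v\le C(1+q)^j\ell h$.

Cut the class into $\lceil N2^{-j}\rceil$ such blocks and add them one at a time. By (2.1), each addition costs at most $4$. Hence the sum over the class has
$$v\le C2^{j/6}Nh+4N2^{-j}.$$
For $1/h\le2^j<2/h$, this is at most $CNh^{5/6}$. Hölder's inequality over the $m$ classes yields
$$\log E\exp\Big(h^{1/2}\sum_{k=1}^nY_k\Big)\le Cnh^{5/6}.$$
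By Markov's inequality, $P\{\bar Y_n>(C+1)h^{1/3}\}\le\exp(-nh^{5/6})\le e^{-nh}$. The same bound holds for $\{-Y_k\}$. $\square$

The next lemma is a strong law that holds uniformly over subexponentially many arrays of weights. For $\#W_n=1$, part (ii) is the case $\alpha=2$ of Theorem 1.2 of Hu et al. (2017). We use freely the strong law of Blum et al. (1963) for integrable, identically distributed $\psi$-mixing variables.

**Lemma 2.2** *Let $e=\{e_k\}$ be identically distributed and $\psi$-mixing with $Ee_1=0$ and $Ee_1^2<\infty$. Let $W_n\subset\mathbb R^n$ be nonempty finite sets such that $h_n=n^{-1}\log(n^2\#W_n)\to0$.*

(i) *If $\max_k|a_k|\le1$ for all $a\in W_n$, then $\max_{a\in W_n}|\langle a,e\rangle_n|=O(h_n^{1/3})$ a.s.*

(ii) *If $|a|_n\le1$ for all $a\in W_n$, then $\max_{a\in W_n}|\langle a,e\rangle_n|\to0$ a.s.*

*Proof* We may assume that $Ee_1^2\le1$.

(i) Put $M=h_n^{-1/2}/2$ and $e_k'=e_kI(|e_k|\le M)-Ee_1I(|e_1|\le M)$. For large $n$, Lemma 2.1 gives
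$$P\Big\{\max_{a\in W_n}|\langle a,e'\rangle_n|>Ch_n^{1/3}\Big\}\le2n^{-2}.$$
Moreover, $n^{-1}\sum_{k=1}^n|e_k-e_k'|\le M^{-1}(|e|_n^2+1)=O(h_n^{1/2})$ a.s. The Borel–Cantelli lemma gives (i).

(ii) Fix $L>0$ and write $a=a'+a''$ with $a_k'=a_kI(|a_k|\le L)$. Part (i) applies to the vectors $a'/L$. Since $n^{-1}\sum_k|a_k''|\le1/L$, the Cauchy–Schwarz inequality gives
$$|\langle a'',e\rangle_n|\le L^{-1/2}+\Big(n^{-1}\sum_{k=1}^ne_k^2I(|e_k|>L^{1/2})\Big)^{1/2}.$$
Let $n\to\infty$ and then $L\to\infty$. $\square$

*Proof of Theorem 1.1* Put $N(y)=\sup_nN_n(y)$ and $e=\varepsilon-\beta\delta$. We first show that
$$N(e)<\infty\quad\text{a.s.} \tag{2.2}$$
The first term in (1.2) is bounded by the strong law. The second is bounded by Lemma 2.2(i) with $W_n=\{(1,\dots,1)\}$.

For the third, fix $m$, $a$ and $j$, and put $h=(K(a)+j)/m$. If $h>1$, the term is at most $1$. Let $h\le1$. Since $\sum_k(a_k-\bar a_m)=0$ and the $e_k$ are identically distributed, centring the variables $e^{it_je_k}$ does not change $\Delta_m(a,t_j,e)$. Applying Lemma 2.1 to the real and imaginary parts, we obtain
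$$P\{|\Delta_m(a,t_j,e)|>Ch^{1/3}\}\le4e^{-K(a)-j}.$$
The definition of $K$ gives $\sum_{a\in\{0,1\}^m}e^{-K(a)}\le(m+1)^{-2}$. So these probabilities are summable over $(m,a,j)$, and (2.2) follows from the Borel–Cantelli lemma.

If (a) fails, then $\sup_n|x|_n<\infty$ and (b) holds. In that case fix numbers $\tau_l\downarrow0$ and words $a^{(l,n)}$ that satisfy (b) with $t=\tau_l$. Let $\phi(q,w)=Ee^{i(q\varepsilon_1+w\delta_1)}$. By Lemma 2.2(i), almost surely
$$n^{-1}\sum_{k=1}^n\big(a^{(l,n)}_k-\bar a^{(l,n)}_n\big)e^{ipx_k}\big\{e^{i(q\varepsilon_k+w\delta_k)}-\phi(q,w)\big\}\to0 \tag{2.3}$$
for all $l$ and all rational $p,q,w$. Since $|x|_n$, $|\varepsilon|_n$ and $|\delta|_n$ are a.s. bounded, the left side is Lipschitz in $(p,q,w)$, uniformly in $n$. Hence, on one event of probability one, (2.3) holds for all real $p,q,w$.

Fix an outcome for which these almost sure statements hold. The minimum of (1.3) is at most $|\theta|+|\beta|+N(e)$, so the estimates are bounded. Let $(u,b)$ be one of their limit points. Each $N_m$ is continuous, and $N_m\le N_n$ for $m\le n$. Therefore $N(y)<\infty$, where
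$$y=\eta-u-b\xi=\theta-u+(\beta-b)x+\varepsilon-b\delta .$$

Suppose that $b\ne\beta$. Then $\sup_n|y|_n<\infty$ implies $\sup_n|x|_n<\infty$, so (a) fails and (2.3) is available. It gives, for every $t$ and $l$,
$$|\Delta_n(a^{(l,n)},t,y)|=|\phi(t,-tb)|\,\big|\Delta_n(a^{(l,n)},t|\beta-b|,x)\big|+o(1). \tag{2.4}$$
Choose $l$ so large that $\phi(t,-tb)\ne0$ at $t=\tau_l/|\beta-b|$. The function $\Delta_n(a,\cdot,x)$ has Lipschitz constant at most $|x|_n$. Hence the right side of (2.4) has a positive upper limit for some rational $t=t_j$ near $\tau_l/|\beta-b|$. But for $n\ge j$ the left side is at most
$$N(y)\big((K(a^{(l,n)})+j)/n\big)^{1/3}\to0 .$$
This contradiction shows that $b=\beta$.

Finally, $m^{1/4}|\theta-u+\bar e_m|\le N(y)$ for all $m$, and $\bar e_m\to0$. So $u=\theta$. $\square$

We turn to Theorem 1.2. For a square integrable $Y$ and a $\sigma$-field $\mathcal G$, write $\mu_{\mathcal G}=E(Y\mid\mathcal G)$, $\sigma_{\mathcal G}=\sqrt{\operatorname{Var}(Y\mid\mathcal G)}$ and
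$$R(Y,\mathcal G)^2=\operatorname{Var}\mu_{\mathcal G}+\operatorname{Var}\sigma_{\mathcal G}=\operatorname{Var}Y-(E\sigma_{\mathcal G})^2. \tag{2.5}$$
Thus $R=R(X_0,\Pi)$.

**Lemma 2.3** *The following statements hold.*

(i) $|R(Y,\mathcal G)-R(Y',\mathcal G)|\le\|Y-Y'\|_2$.

(ii) *If $\mathcal G\subset\mathcal H$, then $R(Y,\mathcal G)\le R(Y,\mathcal H)$.*

(iii) *If $E(Y\mid\mathcal G_j)\to E(Y\mid\mathcal G)$ in $L^2$ and $E(Y^2\mid\mathcal G_j)\to E(Y^2\mid\mathcal G)$ in $L^1$, then $R(Y,\mathcal G_j)\to R(Y,\mathcal G)$.*

*Proof* The number $R(Y,\mathcal G)$ is the $L^2$ norm of the vector $(\mu_{\mathcal G},\sigma_{\mathcal G})$ after centring. With primes referring to $Y'$, the conditional Minkowski inequality gives
$$(\mu_{\mathcal G}-\mu_{\mathcal G}')^2+(\sigma_{\mathcal G}-\sigma_{\mathcal G}')^2\le E\big((Y-Y')^2\mid\mathcal G\big).$$
This proves (i). Part (ii) follows from (2.5) and $\sigma_{\mathcal G}^2\ge E(\sigma_{\mathcal H}^2\mid\mathcal G)\ge E(\sigma_{\mathcal H}\mid\mathcal G)^2$. In (iii), $\sigma_{\mathcal G_j}^2\to\sigma_{\mathcal G}^2$ in $L^1$, and hence $E\sigma_{\mathcal G_j}\to E\sigma_{\mathcal G}$. $\square$

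*Proof of Theorem 1.2(i)* Choose increasing finite partitions $\mathcal Q_j$ that generate $\Pi$ up to null sets. By martingale convergence and Lemma 2.3(iii), $R(X_0,\sigma(\mathcal Q_j))\to R$.

Let $A$ be an atom of some $\mathcal Q_j$, and put $a_k=I(A)\circ T^k$. This process has entropy zero. So, for each $\kappa>0$, one of the chains $P_l$ has cross entropy less than $\kappa$ with respect to it. The ergodic theorem then gives
$$K(a_1,\dots,a_n)=o(n)\quad\text{a.s.} \tag{2.6}$$

Let $q_k^{(j)}(\omega)$ be the atom of $\mathcal Q_j$ containing $T^k\omega$. Let $\Omega_0$ be a Borel set of probability one on which the following hold: (2.6) for all the atoms, $\sup_n|X|_n<\infty$, and, for every $j$, weak convergence of the empirical law of $(q^{(j)}_k,X_k)_{k\le n}$ to the law of $(q_0^{(j)},X_0)$. The image $X(\Omega_0)$ is analytic, so it contains a Borel set $D$ with $P(X\in D)=1$.

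Let $d(x,X(\omega))<R$ with $\omega\in\Omega_0$. Choose $j$ such that $d(x,X(\omega))<R(X_0,\sigma(\mathcal Q_j))$. Since $|x|_n$ is bounded, the empirical laws of $(q_k^{(j)}(\omega),X_k(\omega),x_k)_{k\le n}$ are tight. Along a subsequence they converge to the law of a triple $(q,Z,Y)$. The pair $(q,Z)$ is distributed as $(q_0^{(j)},X_0)$, and $\|Y-Z\|_2\le d(x,X(\omega))$ by Fatou's lemma. Lemma 2.3(i) gives $R(Y,\sigma(q))>0$.

Hence, for some atom $A$ of positive probability, the first or second moment of $Y$ given $\{q=A\}$ differs from the unconditional one. The function
$$g(t)=E\big\{(I(q=A)-P(A))e^{itY}\big\}$$
is twice continuously differentiable, and $g'(0)\ne0$ or $g''(0)\ne0$. So $g(t)\ne0$ for arbitrarily small $t>0$.

Take $a^{(n)}=(a_1(\omega),\dots,a_n(\omega))$ for this atom. Along the subsequence, $\Delta_n(a^{(n)},t,x)\to g(t)$. In view of (2.6), condition (b) holds, and Theorem 1.1 applies. $\square$

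For the converse we perturb the design so that, after adding suitable noise, it becomes a mixture of error sequences satisfying (E). We start from the theorem of Austin (2018).

**Lemma 2.4** (Austin 2018) *Let $T$ be an ergodic automorphism of a standard probability space, and let $h>0$. There are an invariant $\sigma$-field $\mathcal G$ on which $T$ has entropy less than $h$, and an i.i.d. sequence $B_k=B_0\circ T^k$, $k\in\mathbb Z$, possibly constant, such that $\mathcal G$ and $\{B_k\}$ are independent and together generate the whole $\sigma$-field up to null sets.*

Below we enlarge the probability space by taking its product with an i.i.d. sequence, on which $T$ acts as the shift. This preserves ergodicity.

**Lemma 2.5** *Let $r>R$. After such an enlargement, there are an invariant $\sigma$-field $\mathcal G$, an i.i.d. sequence $B_k=B_0\circ T^k$ independent of $\mathcal G$, an integer $\ell$, and a bounded variable $U_0$ measurable with respect to $\mathcal G\vee\sigma(B_{-\ell},\dots,B_\ell)$, such that*
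$$E(U_0\mid\mathcal G)\ \text{and}\ \operatorname{Var}(U_0\mid\mathcal G)\ \text{are constant},\qquad\|U_0-X_0\|_2<r .$$

*Proof* Fix $\kappa>0$ with $R+7\kappa<r$. Let $Z_0$ be a finite-valued function of $X_0$ with $\|Z_0-X_0\|_2\le\kappa$. Put $Z_k=Z_0\circ T^k$, $\mathcal F_m=\sigma(Z_k:k\le-m)$ and $\mathcal T=\bigcap_m\mathcal F_m$. Since $\mathcal T\subset\Pi$, Lemma 2.3 gives $R(Z_0,\mathcal T)\le R+\kappa$.

Apply Lemma 2.4 with $h=1/j$ to the system generated by $\{Z_k\}$, and call the resulting $\sigma$-field $\mathcal G_j$. The entropy of $T$ on $\mathcal H_j=\mathcal G_j\vee\mathcal T$ is at most $1/j$. Write $H$ for Shannon entropy and $h(T^m,\cdot)$ for the entropy of a partition under $T^m$. For every finite $\mathcal H_j$-measurable partition $\mathcal Q$,
$$H(Z_0\mid\mathcal F_m)\le H(Z_0\mid Z_{-m},Z_{-2m},\dots)=h(T^m,Z_0)\le h(T^m,\mathcal Q)+H(Z_0\mid\mathcal Q)\le\frac mj+H(Z_0\mid\mathcal Q).$$
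Letting $\mathcal Q$ increase to $\mathcal H_j$, we obtain
$$H(Z_0\mid\mathcal F_m)-m/j\le H(Z_0\mid\mathcal H_j)\le H(Z_0\mid\mathcal T).$$
Let $j\to\infty$ and then $m\to\infty$. It follows that $H(Z_0\mid\mathcal T)-H(Z_0\mid\mathcal H_j)\to0$.

This difference is the expected relative entropy of the conditional law of $Z_0$ given $\mathcal H_j$ with respect to that given $\mathcal T$. By Pinsker's inequality, the expected total variation distance between these laws tends to zero. Since $Z_0$ is bounded, Lemma 2.3(iii) gives $R(Z_0,\mathcal H_j)\to R(Z_0,\mathcal T)$. By Lemma 2.3(ii), we can fix $\mathcal G=\mathcal G_j$, with its sequence $\{B_k\}$, such that $R(Z_0,\mathcal G)\le R+2\kappa$.

By martingale convergence, $Z_0'=E(Z_0\mid\mathcal G\vee\sigma(B_{-\ell},\dots,B_\ell))$ satisfies $\|Z_0'-Z_0\|_2\le\kappa$ for large $\ell$. Adjoin independent symmetric signs $\zeta_k$, include $\zeta_k$ in $B_k$, and put $Y=Z_0'+\kappa\zeta_0$. Then $Y$ is bounded, $\|Y-X_0\|_2\le3\kappa$ and $R(Y,\mathcal G)\le R+4\kappa$. The conditional mean $\mu$ and conditional standard deviation $\sigma$ of $Y$ given $\mathcal G$ are bounded, and $\sigma\ge\kappa$. Define
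$$U_0=E\mu+(E\sigma)\frac{Y-\mu}{\sigma}.$$
This variable is bounded, and its conditional mean and variance are constant. Also,
$$Y-U_0=(\mu-E\mu)+(\sigma-E\sigma)\frac{Y-\mu}{\sigma},$$
and the two terms on the right are orthogonal. Hence $\|Y-U_0\|_2=R(Y,\mathcal G)$, and $\|U_0-X_0\|_2\le R+7\kappa$. $\square$

The conditional law of $U_0$ is still random, whereas (E) requires identical distributions. The next lemma removes this difficulty. It also explains why only two conditional moments appear in (1.4).

**Lemma 2.6** *Let $\mathcal N$ be a nonempty family of laws on $[-M,M]$ with a common mean and a common variance, and let $\kappa>0$. There are $p\in(0,1)$, a centred law $F$ with finite positive variance, and laws $\lambda_\nu$ depending measurably on $\nu\in\mathcal N$, such that*
$$p\int(|y|+M)^2\lambda_\nu(dy)\le\kappa^2,$$
*and the convolution $((1-p)\nu+p\lambda_\nu)*F$ does not depend on $\nu$.*

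*Proof* Fix $\nu_0\in\mathcal N$. Let $g$ be the probability density proportional to $(1+y^2)^{-2}$. Let $f$ be a real Schwartz function whose Fourier transform $\hat f$ equals $1$ on $[-1,1]$. For $L\ge M$, put $g_L(y)=L^{-1}g(y/L)$, $f_L(y)=L^{-1}f(y/L)$ and $w_\nu=(\nu-\nu_0)*f_L$.

The measure $\nu-\nu_0$ annihilates polynomials of degree at most two. By Taylor's formula,
$$|w_\nu(y)|\le\frac{M^3}{3L^4}\sup_{|z|\le1}|f'''(y/L-z)|\le C_0M^3L^{-3}g_L(y),$$
where $C_0$ depends only on $f$. Set $p=C_0M^3L^{-3}$, which is less than $1$ for large $L$. The function $g_L-(1-p)w_\nu/p$ lies between $0$ and $2g_L$ and has integral one. Let $\lambda_\nu$ be the law with this density. Then
$$p\int(|y|+M)^2\lambda_\nu(dy)\le CpL^2,$$
which is at most $\kappa^2$ for large $L$.

For $|t|\le1/L$, the characteristic function of $(1-p)\nu+p\lambda_\nu$ equals
$$(1-p)\hat\nu(t)+p\hat g_L(t)-(1-p)(\hat\nu(t)-\hat\nu_0(t))=(1-p)\hat\nu_0(t)+p\hat g_L(t),$$
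which does not depend on $\nu$. Let $F$ have density proportional to $y^{-4}\sin^4(y/(4L))$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1/L,1/L]$. The conclusion follows. $\square$

*Proof of Theorem 1.2(ii)* Take $\mathcal G$, $\{B_k\}$, $\ell$ and $U_0$ from Lemma 2.5, and choose $\kappa>0$ with $\|U_0-X_0\|_2+\kappa<r$. Let $\nu$ be the conditional law of $U_0$ given $\mathcal G$. Apply Lemma 2.6 to the possible values of $\nu$. Denote the common convolution by $G$, and its mean by $c$. The law $G$ has finite positive variance.

Enlarge the space by a further i.i.d. sequence. Using its coordinate at time zero, let $x_0$ equal $U_0$ with probability $1-p$, and let it be a draw from $\lambda_\nu$ with probability $p$. Then $\|x_0-U_0\|_2\le\kappa$. Put $x_k=x_0\circ T^k$. By the ergodic theorem,
$$d(x,X)=\|x_0-X_0\|_2<r\quad\text{a.s.} \tag{2.7}$$

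Let $\{V_k\}$ be i.i.d. with law $F$ and independent of everything so far, and set $W_k=x_k+V_k-c$. Since $\mathcal G$ is invariant, the conditional law of $x_k$ given $\mathcal G$ is $(1-p)\nu_k+p\lambda_{\nu_k}$, where $\nu_k=\nu\circ T^k$. Thus, conditionally on $\mathcal G$, the sequence $\{W_k\}$ is $2\ell$-dependent, and each $W_k$ has the same centred law, namely $G$ shifted by $-c$.

Take an independent copy of the whole construction, marked by primes, and consider the observations
$$\xi_k=W_k+W_k'+c,\qquad\eta_k=W_k'.$$
They can be written in the form (1.1) in two ways:
$$\eta_k=0+0\cdot x_k+W_k',\qquad\xi_k=x_k+(V_k+W_k'), \tag{2.8}$$
$$\eta_k=-c+1\cdot x_k'+V_k',\qquad\xi_k=x_k'+(V_k'+W_k). \tag{2.9}$$

Condition on $X$, $x$ and $\mathcal G'$. The design in (2.8) is then fixed. The errors $(W_k',V_k+W_k')$ are identically distributed, centred and $2\ell$-dependent, with finite positive variances. So they satisfy (E). By (2.7), $x\in D^r$ a.s. on $\{X\in D\}$.

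Suppose that an estimator $\hat b_n$ has the consistency property denied in (ii). Dominated convergence gives
$$P\{|\hat b_n|\ge1/2,\ X\in D\}\to0 .$$
Conditioning instead on $X'$, $x'$ and $\mathcal G$, and using (2.9), we get
$$P\{|\hat b_n-1|\ge1/2,\ X'\in D\}\to0 .$$
The sum of these two probabilities is at least $P\{X\in D,X'\in D\}=P(X\in D)^2>0$, a contradiction. $\square$

*Remark 2.1* The errors in (2.8) and (2.9) are in general not stationary, and their two components are dependent. Both features are allowed by (E). Also, part (ii) concerns neighbourhoods. It does not assert that $D$ itself fails to be estimable when $R=0$.

## 3 Applications

We first compute the radius for three kinds of design.

*Example 3.1* If $T$ has entropy zero, then $R^2=\operatorname{Var}X_0$. This covers periodic and quasi-periodic designs. It also covers
$$X_k=\sqrt2\cos2\pi\big(\omega_1+k\omega_2+k(k-1)\alpha/2\big),$$
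where $\alpha$ is irrational and $\omega_1,\omega_2$ are independent and uniform on $[0,1]$. These variables are bounded and pairwise independent. So the LS slope is in general inconsistent, and no function of a single lagged regressor is a relevant instrument. Nevertheless $R=1$, and $(\tilde\theta_n,\tilde\beta_n)$ is strongly consistent without knowledge of the form of the design.

*Example 3.2* Let $X_k=\mu_k+\sigma_kZ_k$. Suppose that $\{(\mu_k,\sigma_k)\}$ is square integrable and generates an ergodic system of entropy zero, with $\sigma_k\ge0$. Suppose also that $\{Z_k\}$ is an independent i.i.d. sequence with mean zero and variance one. In the product system, $\Pi$ is the $\sigma$-field of the first factor. Hence $R^2=\operatorname{Var}\mu_0+\operatorname{Var}\sigma_0$. In particular, a seasonal variance of unknown period suffices for consistent estimation, even if the mean is constant.

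*Example 3.3* Let $X$ have finite variance and be either stationary and strongly mixing, or a stationary function of an i.i.d. sequence. Then $\Pi$ is trivial in the natural representation, and $R=0$. This includes ARMA and GARCH sequences and long-memory linear processes with finite variance. However non-normal or serially correlated such regressors are, no estimator is consistent under (E) throughout any neighbourhood of their typical paths.

We next apply Lemma 2.2 to arbitrary classes of designs, with no stationarity. Here the design is allowed to depend on the errors.

Let $D_n$ be a nonempty subset of $\{z\in\mathbb R^n:|z|_n\le1\}$, and put
$$D_n(r)=\{x\in\mathbb R^n:|x-z|_n\le r\text{ for some }z\in D_n\}.$$
Call an estimator $\hat b_n$ *$r$-robust* if
$$\sup_{x\in D_n(r)}|\hat b_n-\beta|\to0\quad\text{in outer probability} \tag{3.1}$$
for all $\theta,\beta$ and all errors satisfying (E). In the supremum, the same realized errors are used for every $x$. Let $S_n=\{a\in\mathbb R^n:\bar a_n=0,\ |a|_n\le1\}$, and define
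$$\rho=\sup_{\{W_n\}}\ \liminf_{n\to\infty}\ \inf_{z\in D_n}\ \max_{a\in W_n}|\langle a,z\rangle_n|,$$
where $\{W_n\}$ ranges over sequences of nonempty finite sets $W_n\subset S_n$ with $\log\#W_n=o(n)$.

**Theorem 3.1** *If $0\le r<\rho$, there is an $r$-robust instrumental variable estimator, for which (3.1) holds a.s. If $r>\rho$, no estimator is $r$-robust, even if the $\varepsilon_k$ and $\delta_k$ are all independent and normal with a common unknown variance.*

*Proof of sufficiency* Choose $\kappa>0$ and $\{W_n\}$ such that $\max_{a\in W_n}|\langle a,z\rangle_n|\ge r+\kappa$ for all $z\in D_n$ and all large $n$. Let $\hat a$ maximize $|\langle a,\xi\rangle_n|$ over $W_n$. Put $\hat b_n=\langle\hat a,\eta\rangle_n/\langle\hat a,\xi\rangle_n$, with $\hat b_n=0$ if the denominator vanishes. By Lemma 2.2(ii),
$$\gamma_n=\max_{a\in W_n}\big(|\langle a,\varepsilon\rangle_n|+|\langle a,\delta\rangle_n|\big)\to0\quad\text{a.s.}$$
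For $x\in D_n(r)$ we have $|\langle\hat a,\xi\rangle_n|\ge\kappa-\gamma_n$. Hence, for large $n$ and uniformly in $x$,
$$|\hat b_n-\beta|=\frac{|\langle\hat a,\varepsilon-\beta\delta\rangle_n|}{|\langle\hat a,\xi\rangle_n|}\le\frac{(1+|\beta|)\gamma_n}{\kappa-\gamma_n}\to0\quad\text{a.s.}$$

*Proof of necessity* Fix $r_1\in(\rho,r)$, and put $\kappa=(r-r_1)/3$ and $\tau=\kappa^2/4$. Choose an integer $q$ such that $\zeta=1/(\tau\sqrt q)$ satisfies $(1+r_1)\zeta<\kappa^2$.

There are $h>0$ and infinitely many $n$ with the following property: for every nonempty $W\subset S_n$ with $\#W\le e^{hn}$, some $z\in D_n$ has $\max_{a\in W}|\langle a,z\rangle_n|\le r_1$. Indeed, otherwise a diagonal choice would give $\rho\ge r_1$. We consider only such $n$.

*Step 1.* Let $A\subset S_n$ with $1\le\#A\le e^{hn/q}/2$. We claim that there are $y\in S_n$ and $z\in D_n$ such that
$$\max_{a\in A}|\langle a,y\rangle_n|\le\tau,\qquad|z-\bar z_n-y|_n\le r_1+\kappa. \tag{3.2}$$
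Let $W$ consist of the sums of $q$ elements of $A\cup(-A)$, each scaled to norm one unless it is zero. Then $\#W\le e^{hn}$. Take the corresponding $z$, and put $w=z-\bar z_n$.

Let $y$ be the point nearest to $w$ in the polyhedron $\{y:\bar y_n=0,\ \max_{a\in A}|\langle a,y\rangle_n|\le\tau\}$. Then $u=w-y$ has the form $\sum_a\lambda_aa$, where $\lambda_a\ge0$ and the sum is over those $a\in A\cup(-A)$ with $\langle a,y\rangle_n=\tau$. With $\Lambda=\sum_a\lambda_a$, we have
$$1\ge|w|_n^2=|u|_n^2+|y|_n^2+2\tau\Lambda,\qquad\langle u,w\rangle_n\ge|u|_n^2 .$$
So $y\in S_n$ and $\Lambda\le1/\tau$. If $\Lambda=0$, then $u=0$ and (3.2) holds.

Otherwise we use Maurey's sampling argument (Pisier 1981). Draw $a_1,\dots,a_q$ independently with probabilities $\lambda_a/\Lambda$, and put $v=(\Lambda/q)\sum_ja_j$. Then $E|u-v|_n^2\le\Lambda^2/q$, so some outcome has $|u-v|_n\le\zeta$. Since $v$ is a multiple of an element of $W$,
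$$|u|_n^2-\zeta\le\langle v,w\rangle_n=\langle v,z\rangle_n\le r_1(|u|_n+\zeta).$$
By the choice of $\zeta$, this forces $|u|_n\le r_1+\kappa$, and (3.2) follows.

*Step 2.* Start from $A=\{0\}$ and apply Step 1 repeatedly, each time adding the new $y$ to $A$. This gives $\lfloor e^{hn/q}/2\rfloor$ pairs $(y_j,z_j)$ satisfying the second inequality in (3.2), with $|\langle y_j,y_l\rangle_n|\le\tau$ for $j\ne l$.

The means of the $z_j$ lie in $[-1,1]$. Put $\sigma^2=2q/h$. By the pigeonhole principle, there is a constant $c$ such that, for infinitely many $n$, some $J\ge e^{n/\sigma^2}$ of these means are within $\kappa$ of $c$. After relabelling,
$$y_j+c\in D_n(r_1+2\kappa),\qquad1\le j\le J. \tag{3.3}$$

*Step 3.* Let all errors be independent $N(0,\sigma^2)$, and let $\Gamma$ be the law of $(\varepsilon_1,\dots,\varepsilon_n)$. Suppose that $\hat b_n$ is $r$-robust. By Fubini's theorem, for large $n$ there are a vector $\delta$ and a Borel set $B$ with $\Gamma(B)\ge3/4$ such that $|\hat b_n-\beta|<1/2$ whenever $\varepsilon\in B$, $x\in D_n(r)$ and $(\theta,\beta)\in\{(0,0),(-c,1)\}$.

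Let $B_\kappa$ be the open $\kappa$-neighbourhood of $B$ for $|\cdot|_n$. Gaussian concentration (see Ledoux 2001) gives $\Gamma(B_\kappa^c)\le\exp(-n\kappa^2/(2\sigma^2))$. Let $Q$ be the average of the translates of $\Gamma$ by $y_1,\dots,y_J$. The usual second moment computation, as in Lev et al. (2015), gives
$$\int\Big(\frac{dQ}{d\Gamma}\Big)^2d\Gamma=J^{-2}\sum_{j,l}\exp\big(n\langle y_j,y_l\rangle_n/\sigma^2\big)\le e^{n\tau/\sigma^2}+1 .$$
By the Cauchy–Schwarz inequality, $Q(B_\kappa^c)^2\le2\exp(-n\kappa^2/(4\sigma^2))\to0$. So, for large $n$, some $j$ satisfies $\Gamma\{\varepsilon:\varepsilon+y_j\in B_\kappa\}>1/2$. Hence there are $\varepsilon,\varepsilon'\in B$ with $|\varepsilon'-\varepsilon-y_j|_n<\kappa$.

By (3.3), the design $x=\varepsilon'-\varepsilon+c$ belongs to $D_n(r)$. With this design, the parameters $(-c,1)$ with errors $(\varepsilon,\delta)$ produce the same data as the parameters $(0,0)$ with errors $(\varepsilon',\delta)$. Therefore $|\hat b_n-1|<1/2$ and $|\hat b_n|<1/2$, which is impossible. $\square$

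*Remark 3.1* Only covariances with instruments enter $\rho$, while (1.4) also contains a variance term. The difference lies in the models: the design is independent of the errors in Theorem 1.2, and may depend on them in Theorem 3.1. The boundary case $r=\rho$ is not decided by Theorem 3.1.

## 4 Conclusions

Under (E), the condition $s_n/n\to\infty$ is a limitation of least squares rather than of the EV model. For a stationary ergodic design with finite variance, the slope is estimable on the $r$-neighbourhood of some set of paths of probability one, where $r>0$, if and only if
$$r^2\le\operatorname{Var}X_0-\Big(E\sqrt{\operatorname{Var}(X_0\mid\Pi)}\Big)^2 .$$
The estimator defined by (1.3) attains this radius for all such designs at once, and it also recovers the intercept. For classes of designs that are bounded in mean square and may depend on the errors, instrumental variable estimators attain the critical radius $\rho$ for uniform consistency.

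We have not addressed rates of convergence or efficient computation; direct evaluation of (1.2) takes exponential time. The corresponding radius for stationary errors, and for several regressors, remains to be determined.
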